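\documentclass{amsart}
\usepackage{amssymb,mathtools,enumerate}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\zs}{z^{\star}}
\renewcommand{\d}{\mathop{}\!\mathrm{d}}

\begin{document}

\title[Exact rates for the (AHT) differential system]{Exact convergence rates for the Arrow--Hurwicz differential system with Tikhonov regularization}
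\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Working in real Hilbert spaces, we determine how fast the solutions of the Arrow--Hurwicz system with Tikhonov parameter $\eps(t)$ approach the saddle point of least norm. Battahi, Chbani, Niederl\"ander, and Riahi obtained their rates from an $\OO(\eps^2)$ bound on an energy, and they asked for sharp rates when $\eps(t)=1/t^p$ with $0<p<1$. Under their hypotheses, we prove two-sided estimates in terms of one function of the problem, the norm defect $\Delta$ of the viscosity curve. For every problem, and within an optimal range of parameters, the energy decays at a prescribed rate if and only if $\eps^2\Delta(\eps)$ does. We also obtain a rate of strong convergence that needs no error bound. We then answer their question. In particular, under their reverse Lipschitz condition, the squared velocity and the squared distance to the viscosity curve are $\OO(t^{-2-p})$, where they had $\OO(t^{-2p})$. A convex program in the plane attains this rate.
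\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Throughout, $X$ and $Y$ are real Hilbert spaces, and $X\times Y$ carries the product inner product. We are concerned with the linearly constrained program
\begin{equation}\tag{P}\label{P}
\min\,\{f(x):Ax=b\}.
\end{equation}
Here $A:X\to Y$ is linear and bounded, $b\in Y$, and $f:X\to\RR$ is convex and differentiable, with $\nabla f$ Lipschitz continuous on bounded sets. We write $z=(x,\lambda)$. The saddle points of the Lagrangian $L(x,\lambda)=f(x)+\ip{\lambda}{Ax-b}$ are the zeros of the monotone operator
\[
Tz=(\nabla f(x)+A^*\lambda,\;b-Ax).
\]
They form the product $S\times M$ of the solution set and the multiplier set of \eqref{P}. We always assume $S\times M\neq\emptyset$ and denote its element of least norm by $\zs=(x^\star,\lambda^\star)$. The primal-dual gap and its symmetrized version,
\[
G(z)=L(x,\lambda^\star)-L(x^\star,\lambda),\qquad
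g(z)=\ip{Tz}{z-\zs}=\ip{\nabla f(x)-\nabla f(x^\star)}{x-x^\star},
\]
satisfy $0\le G\le g$ by convexity.

Adding Tikhonov terms to the dynamics of Arrow and Hurwicz \cite{AHU} gives
\begin{equation}\tag{AHT}\label{AHT}
\begin{cases}
\dot x+\nabla f(x)+A^*\lambda+\eps(t)x=0\\
\dot\lambda+b-Ax+\eps(t)\lambda=0,
\end{cases}
\end{equation}
that is, $\dot z+Tz+\eps(t)z=0$. The function $\eps:[t_0,+\infty[\,\to\,]0,+\infty[$ is of class $C^1$ and tends to zero, and we put $\rho(t)=\int_{t_0}^t\eps(\tau)\d\tau$. For $r>0$, let $\zeta_r$ be the unique solution of
\[
T\zeta_r+r\zeta_r=0,
\]
and let $\zeta_0=\zs$. The viscosity curve is $z_t=\zeta_{\eps(t)}$.

Strong convergence of $z(t)$ to $\zs$ is classical for slowly vanishing $\eps$; see Israel and Reich \cite{IR}, Attouch and Cominetti \cite{AC}, and Cominetti et al.~\cite{CPS}. Rates are more recent. For $\eps(t)=c/t^p$, Suh et al.~\cite{SPR} found the tight order of the residual $\norm{Tz(t)}$. Bo\c t and Nguyen \cite{BN} treated general $\eps$. Their Proposition 2.6 gives $\norm{\dot z(t)}^2=\OO(t^{-2})$ if $p<1$, and also if $p=1$ and $c>1$; see also Bo\c t and Chenchene \cite{BC}. Battahi et al.~\cite{BCNR} assume that $\eps$ is of class $C^2$ and that, for some $t_+\ge t_0$,
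\begin{equation}\tag{C}\label{C}
\sigma(t):=\eps^2(t)+\dot\eps(t)\ge0\quad\text{and}\quad\dot\sigma(t)\le0\qquad\forall t\ge t_+.
\end{equation}
Their main result \cite[Theorem 4.1, Proposition 4.2]{BCNR} states that, for $\bar z\in S\times M$,
\begin{equation}\label{old}
\norm{\dot z+\eps(z-\bar z)}^2,\quad \eps G(z),\quad\norm{Tz}^2,\quad\norm{\dot z}^2
\quad\text{are all}\quad\OO(\e^{-2\rho}+\eps^2).
\end{equation}
Their proof proceeds by bounding the energy
\[
W(t)=\norm{\dot z(t)+\eps(t)(z(t)-\zs)}^2+2\eps(t)g(z(t)),
\]
written here for $\bar z=\zs$. They obtain the same rate for $\norm{Tz-Tz_t}^2$. It extends to $\norm{z-\zs}^2$ and $\norm{z-z_t}^2$ when, for some $\alpha>0$,
\begin{equation}\tag{L}\label{L}
\norm{Tz-Tz'}^2\ge\alpha\norm{z-z'}^2\qquad\forall z,z'\in X\times Y.
\end{equation}
In \cite[Section 5]{BCNR}, they leave open the sharp rates for $\eps(t)=1/t^p$ with $0<p<1$.

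In this work, we show that the true rates are governed by the \emph{defect}
\[
\Delta(r)=\norm{\zs}^2-\norm{\zeta_r}^2,
\]
which depends on \eqref{P} alone and tends to zero with $r$. Theorem \ref{th:main} is a two-sided, non-asymptotic estimate in terms of $\Delta$, and it assumes nothing beyond \eqref{C}. Its first consequence is a sharpening of \eqref{old}:
\[
W=\OO(\e^{-2\rho})+o(\eps^2),\qquad
\norm{\dot z}^2=\OO(\e^{-2\rho})+o(\abs{\dot\eps}),\qquad G(z)=o(\eps).
\]
Its second consequence is the exact order of $W$ for each problem (Theorem \ref{th:exact}). Let
\[
\beta=\limsup_{t\to+\infty}\,\abs{\dot\eps(t)}/\eps^2(t),
\]
and let $\phi$ be a rate function of index $\nu\ge0$, for instance $\phi(r)=r^\nu$. If $\beta(\nu+2)<2$, then
\[
W=\OO\big(\eps^2\phi(\eps)\big)\quad\iff\quad\Delta(r)=\OO(\phi(r)).
\]
If $\beta=0$, the best asymptotic constants on the two sides coincide. Under the weaker restriction $\beta\nu<2$, the same condition on $\Delta$ gives $\norm{z-\zs}^2=\OO(\phi(\eps))$, and there is again a converse (Corollary \ref{co:dist}). This covers the critical choice $\eps(t)=1/t$, for which the bound $W=\OO(\eps^2)$ cannot be improved.

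Finally, Theorem \ref{th:table} settles the open problem. For $\eps(t)=c/t^p$ with $0<p<1$, it gives the optimal worst-case order of each quantity above. The squared velocity is of order
\[
t^{-2}\ \text{in general},\qquad t^{-2-p}\ \text{under \eqref{L}},\qquad
t^{-2-2p}\ \text{under \eqref{L} with Lipschitz }\nabla^2f.
\]
The middle exponent comes from a nonlinear resonance and is invisible on quadratic problems. It persists for $p=1$ and $c>3/2$, where the optimal rate is $t^{-3}$.

Several ingredients are borrowed. The differential inequality for $\norm{\dot z}^2$ appears in \cite{CPS,BN,BCNR}, and our Lyapunov function is a rearrangement of the one in \cite[Proposition 3.2]{SPR} and \cite{BCNR}. Comparison with a frozen point $\zeta_r$ is a standard device in convergence proofs for Halpern's iteration \cite{ST}. The defect of the penalty is used to measure regularity in static variational regularization by Hofmann et al.~\cite{HKM}. Among related results, Barros et al.~\cite{BGBS} obtain norm rates under error bounds for Halpern's iteration, assuming a decrease property that excludes rotations. Li and Xiao \cite{LX} obtain little-$o$ rates for a different, time-scaled saddle-point system. We are not aware of earlier two-sided estimates of the present kind, or of an earlier occurrence of the exponent $2+p$.

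\section{Preliminaries on the viscosity curve}\label{sec2}

We use the classical facts that $\norm{\zeta_r}\le\norm{\zs}$ and that $\zeta_r\to\zs$ strongly as $r\to0$; see \cite[Lemma 2.1]{BCNR}. The first lemma compares an arbitrary point with every point of the curve.

\begin{lemma}\label{lm:comp}
Let $z\in X\times Y$, $a>0$, $r\ge0$, and $u=Tz+az$. Then
\begin{multline}\label{comp}
\norm{u}^2-(a^2-r^2)\big(\norm{z}^2-\norm{\zeta_r}^2\big)\\
=\norm{u-(a+r)(z-\zeta_r)}^2+2(a+r)\ip{Tz-T\zeta_r}{z-\zeta_r}\ge0,
\end{multline}
and
\begin{equation}\label{track}
\norm{Tz-T\zeta_a}^2+a^2\norm{z-\zeta_a}^2\le\norm{u}^2.
\end{equation}
\end{lemma}

\begin{proof}
We have
\[
Tz-T\zeta_r=u-\tfrac{a+r}{2}(z-\zeta_r)-\tfrac{a-r}{2}(z+\zeta_r).
\]
Taking the inner product with $2(a+r)(z-\zeta_r)$ and completing the square gives the identity in \eqref{comp}. Its sign follows from monotonicity. For \eqref{track}, which is also used in \cite{BCNR}, expand the square of $u=(Tz-T\zeta_a)+a(z-\zeta_a)$ and drop the non-negative cross term.
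\end{proof}

\begin{lemma}\label{lm:defect}
The defect has the following properties.
\begin{enumerate}[(i)]
\item It is non-decreasing, $\Delta(r)\to0$ as $r\to0$, and
\[
\Delta(r)=\norm{\zeta_r-\zs}^2+2g(\zeta_r)/r\qquad\forall r>0.
\]
\item It is locally Lipschitz on $]0,+\infty[$, with $\Delta'(r)\le2\norm{\zs}^2/r$ a.e. Under \eqref{L}, we also have $\Delta'(r)\le2\norm{\zs}^2/\sqrt\alpha$ a.e.
\item If $\operatorname{dist}(z,S\times M)\le K\norm{Tz}^\nu$ near $\zs$ for some $K,\nu>0$, then $\Delta(r)=\OO(r^\nu)$.
\item If $X$ and $Y$ are finite-dimensional, $f$ is semialgebraic, and $\zs\ne0$, then $\Delta(r)\sim\ell r^\nu$ and $\Delta'(r)=\OO(r^{\nu-1})$ for some $\ell>0$ and $\nu\in\,]0,2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $z=\zeta_a$ in \eqref{comp}, so that $u=0$. The inequality reads $(a^2-r^2)(\Delta(a)-\Delta(r))\ge0$, and the identity with $r=0$ is the stated formula.

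(ii) Take $z=\zeta_r$ in \eqref{track}, so that $u=(a-r)\zeta_r$. With $\alpha=0$ if \eqref{L} is not assumed, we obtain
\[
\abs{\Delta(r)-\Delta(a)}\le2\norm{\zs}\norm{\zeta_r-\zeta_a}\le\frac{2\norm{\zs}^2\abs{a-r}}{\sqrt{\alpha+a^2}}.
\]

(iii) Minimality of $\zs$ gives $\norm{\zs}\le\norm{\zeta_r}+\operatorname{dist}(\zeta_r,S\times M)$. Hence, for small $r$, we have $\Delta(r)\le2K\norm{\zs}\norm{T\zeta_r}^\nu$, where $\norm{T\zeta_r}\le r\norm{\zs}$.

(iv) By the Tarski--Seidenberg theorem, $\Delta$ is semialgebraic. A semialgebraic function of one variable is, on some interval $]0,r_0[$, the sum of a convergent Puiseux series, which may be differentiated termwise; see \cite{BCR}. If $K$ is a Lipschitz constant of $T$ on the ball of radius $\norm{\zs}$, then (i) gives $r\norm{\zeta_r}=\norm{T\zeta_r-T\zs}\le K\sqrt{\Delta(r)}$. So the series is non-zero and its leading exponent is at most $2$. That exponent is positive because $\Delta(r)\to0$.
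\end{proof}

\section{Strong convergence of the \eqref{AHT} solutions}\label{sec3}

From now on, $z:[t_0,+\infty[\,\to X\times Y$ is an arbitrary solution of \eqref{AHT}. It is bounded by \cite[Proposition 3.1]{BCNR}. We measure its distance to $\zs$ together with a moving average of the gap:
\[
E(t)=\norm{z(t)-\zs}^2+2\e^{-2\rho(t)}\int_{t_0}^t\e^{2\rho(\tau)}g(z(\tau))\d\tau.
\]
Condition \eqref{C} is not needed in this section.

\begin{theorem}\label{th:dist}
Let $\eps$ be non-increasing on $[s,t]$. Then the following estimates hold:
\begin{enumerate}[(i)]
\item $\sqrt{E(t)}\le\sqrt{\Delta(2\eps(s))}+\e^{-(\rho(t)-\rho(s))}\sqrt{2E(s)}$;
\item if $\e^{2(\rho(t)-\rho(s))}\ge2$, then $\Delta(\eps(t)/2)\le78\max_{[s,t]}E$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $r>0$ and put
\[
y=z-\zs,\qquad\eta=\zeta_r-\zs,\qquad B=\norm{y-\eta}^2,\qquad\delta=\Delta(r).
\]
Then $\delta=-2\ip{\zs}{\eta}-\norm{\eta}^2$, and $\norm{\eta}^2\le\delta$ by Lemma \ref{lm:defect}(i). Write $\DD u=\dot u+2\eps u$. From \eqref{AHT} and the monotonicity of $T$,
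\[
\DD E=-2\eps\ip{\zs}{y},\qquad
\DD B=-2\ip{Tz+\eps\zeta_r}{z-\zeta_r}\le2(r-\eps)\ip{\zeta_r}{z-\zeta_r}.
\]
Moreover, $2\ip{\zeta_r}{z-\zeta_r}=2\ip{\zs}{y}+Q$, where $Q=\delta-\norm{\eta}^2+2\ip{\eta}{y}$. Eliminating $\ip{\zs}{y}$ gives
\begin{equation}\label{EB}
\eps\,\DD B\le(r-\eps)(\eps Q-\DD E).
\end{equation}

(i) Take $r=2\eps(s)$. On $[s,t]$, the function $\mu=\eps/(r-\eps)$ is positive and non-increasing, with $\mu(s)=1$. By \eqref{EB}, the function $V=E+\mu B$ satisfies $\DD V\le\eps Q$. Wherever $V>\delta$, we have
\[
Q\le\delta-\norm{\eta}^2+2\norm{\eta}\sqrt V\le2\sqrt{\delta V},
\]
since $a\mapsto2a\sqrt V-a^2$ increases on $[0,\sqrt V]$. At such times, $\frac{\d}{\d t}\sqrt V\le-\eps(\sqrt V-\sqrt\delta)$. Hence $\e^\rho\max\{\sqrt V-\sqrt\delta,0\}$ is non-increasing. The claim follows because $E\le V$ and
\[
V(s)\le E(s)+\big(\sqrt{E(s)}+\sqrt\delta\big)^2\le\big(\sqrt{2E(s)}+\sqrt\delta\big)^2.
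\]

(ii) After increasing $s$, we may assume $\e^{2(\rho(t)-\rho(s))}=2$. Take $r=\eps(t)/2$ and $a=\max_{[s,t]}\sqrt E$. On $[s,t]$, the function $\omega=1-r/\eps$ is non-increasing with values in $[1/2,1]$, and \eqref{EB} reads
\[
\DD B+\omega\eps Q\le\omega\,\DD E.
\]
Multiply by $k(\tau)=\e^{2(\rho(\tau)-\rho(t))}$ and integrate over $[s,t]$. The right-hand side becomes $\omega kE\big|_s^t-\int_s^t\dot\omega kE$, which is at most $\omega(s)a^2\le a^2$. Since $\int_s^t\eps k=1/4$, we obtain
\[
B(t)-\tfrac12B(s)+\tfrac18\big(\delta-\norm{\eta}^2\big)-\tfrac12a\norm{\eta}\le a^2.
\]
Now $B(t)\ge\norm{\eta}^2-2a\norm{\eta}$ and $B(s)\le(a+\norm{\eta})^2$. Therefore
\[
\delta\le12a^2+28a\norm{\eta}-3\norm{\eta}^2\le78a^2.\qedhere
\]
\end{proof}

To turn this into rates, call $\phi:\,]0,+\infty[\,\to\,]0,+\infty[$ a \emph{rate function of index} $\nu\ge0$ if it is continuous and non-decreasing, and $\phi(\Lambda r)/\phi(r)\to\Lambda^\nu$ as $r\to0$ for every $\Lambda>0$. This covers powers, logarithmic rates, and their products. For a non-negative function $u$ of time, we write
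\[
[u]=\limsup_{t\to+\infty}\frac{u(t)}{\phi(\eps(t))},\qquad
[\Delta]=\limsup_{r\to0}\frac{\Delta(r)}{\phi(r)},
\]
both taken in $[0,+\infty]$. If $\beta<\beta'<+\infty$, integration of $\eps\ge-\dot\eps/(\beta'\eps)$ gives
\begin{equation}\label{rho}
\e^{-(\rho(t)-\rho(s))}\le\big(\eps(t)/\eps(s)\big)^{1/\beta'}\qquad\text{for all large $s$ and all $t\ge s$}.
\end{equation}

\begin{corollary}\label{co:dist}
Let $\eps$ be eventually non-increasing with $\beta<+\infty$, and let $\phi$ be a rate function of index $\nu$ with $\beta\nu<2$. Then there is $K>0$, depending only on $\beta$ and $\nu$, such that
\[
K^{-1}[\Delta]\le[E]\le K[\Delta].
\]
In particular, $z(t)\to\zs$, and $\Delta=\OO(\phi)$ implies $\norm{z(t)-\zs}^2=\OO(\phi(\eps(t)))$.
\end{corollary}

\begin{proof}
Choose $\beta'>\beta$ with $\beta'\nu<2$, and then $\Lambda>1$ with $k:=\sqrt2\,\Lambda^{\nu/2-1/\beta'}<1$. For large $t$, pick $s=s(t)<t$ with $\eps(s)=\Lambda\eps(t)$; then $s(t)\to+\infty$. By Theorem \ref{th:dist}(i) and \eqref{rho}, Lemma \ref{lm:rec} applies to $\sqrt{E/\phi(\eps)}$. It gives $[E]\le(2\Lambda)^\nu(1-k)^{-2}[\Delta]$.

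Since $\Lambda^{2/\beta'}>2$, Theorem \ref{th:dist}(ii) also applies, and
\[
\Delta(\eps(t)/2)\le78\,\phi(\Lambda\eps(t))\sup_{\tau\ge s(t)}\frac{E(\tau)}{\phi(\eps(\tau))}.
\]
Thus $[\Delta]\le78(2\Lambda)^\nu[E]$. The choice $\phi\equiv1$ yields $E(t)\to0$.
\end{proof}

\section{Exact convergence rate estimates}\label{sec4}

In this section, $\eps$ is of class $C^2$ and satisfies \eqref{C}. Put
\[
m=-\dot\eps\,\e^{2\rho},\qquad\text{so that}\qquad\dot m=-\dot\sigma\,\e^{2\rho}\ge0\quad\text{on }[t_+,+\infty[.
\]
As $\eps$ is positive and tends to zero, $m$ is positive at some time beyond $t_+$, and hence ever after. We may therefore increase $t_+$ so that $\dot\eps<0$ on $[t_+,+\infty[$. Then $\sigma=\eps^2-\abs{\dot\eps}$ and $\beta\le1$, and $z(t)\to\zs$ by Corollary \ref{co:dist}. For $t_+\le s<t$, we have
\[
\eps(s)-\eps(t)=\int_s^tm\,\e^{-2\rho}\le\frac{m(t)}{\eps(t)}\int_s^t\eps\,\e^{-2\rho},
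\]
and consequently
\begin{equation}\label{m}
m(t)\ge2\eps(t)\big(\eps(s)-\eps(t)\big)\e^{2\rho(s)}.
\end{equation}

\subsection{Asymptotics relative to the defect}
On $[t_+,+\infty[$, define
\[
q=\norm{\dot z}^2/\abs{\dot\eps},\qquad F=q+\norm{\zs}^2-\norm{z}^2.
\]
Our main estimate traps $F$ between two values of the defect, up to a memory term.

\begin{theorem}\label{th:main}
Let $\eps$ satisfy \eqref{C}. Then $F$ is non-increasing, and
\begin{equation}\label{WF}
W+\sigma q=\eps^2F.
\end{equation}
Moreover, for all $t\ge s\ge t_+$ and $r>\eps(s)$,
\begin{gather}
\Delta\big(\sqrt{\sigma(t)}\big)\le F(t)\le\Delta(r)+\frac{r^2}{r^2-\eps^2(s)}\,\frac{m(s)}{m(t)}\,F(s),\label{sandwich}\\
F(t)\le\max_{[s,t]}\frac{W}{\eps^2}+\frac{m(s)}{m(t)}\,F(s).\label{FW}
\end{gather}
\end{theorem}

\begin{proof}
The maps $t\mapsto Tz(t)$ and $\dot z$ are locally Lipschitz, and $\ip{\frac{\d}{\d t}Tz}{\dot z}\ge0$ a.e.\ by monotonicity. Differentiating \eqref{AHT} therefore gives
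\[
\frac{\d}{\d t}\norm{\dot z}^2+2\eps\norm{\dot z}^2\le\abs{\dot\eps}\frac{\d}{\d t}\norm{z}^2\quad\text{a.e.}
\]
Since $mq=\e^{2\rho}\norm{\dot z}^2$, this says $\frac{\d}{\d t}(mq)\le m\frac{\d}{\d t}\norm{z}^2$. Equivalently,
\begin{equation}\label{Fdot}
m\dot F\le-\dot m\,q\le0\quad\text{a.e.}
\end{equation}

Next apply \eqref{comp} with $a=\eps(t)$ and $u=-\dot z(t)$, noting that $\norm{z}^2-\norm{\zeta_r}^2=q-F+\Delta(r)$. The identity with $r=0$ is \eqref{WF}. The inequality becomes
\begin{equation}\label{key}
(r^2-\eps^2)\big(F-\Delta(r)\big)\le(r^2-\sigma)q\qquad\forall r\ge0.
\end{equation}
The choice $r=\sqrt\sigma<\eps$ gives the lower bound in \eqref{sandwich}. In particular, $F\ge0$.

Now fix $r>\eps(s)$ and put $h=m/(r^2-\sigma)>0$ on $[s,t]$. Since $m\dot\sigma=-\abs{\dot\eps}\dot m$, we have $\dot h=\dot m(r^2-\eps^2)/(r^2-\sigma)^2$. By \eqref{key} and \eqref{Fdot},
\[
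\frac{\d}{\d t}\Big(h\big(F-\Delta(r)\big)\Big)\le\frac{\dot m\,q}{r^2-\sigma}-\frac{\dot m\,q}{r^2-\sigma}=0\quad\text{a.e.}
\]
Hence $F(t)-\Delta(r)\le F(s)h(s)/h(t)$. The upper bound in \eqref{sandwich} follows from $\sigma(t)\ge0$ and $\sigma(s)\le\eps^2(s)$.

Finally, \eqref{Fdot} and \eqref{WF} give $\frac{\d}{\d t}(mF)\le\dot m(F-q)\le\dot m\,W/\eps^2$. Integration yields \eqref{FW}.
\end{proof}

Let us first record what this gives without any information on $\Delta$.

\begin{corollary}\label{co:littleo}
Let $\eps$ satisfy \eqref{C}. Then, as $t\to+\infty$,
\[
W=\OO(\e^{-2\rho})+o(\eps^2),\qquad
\norm{\dot z}^2=\OO(\e^{-2\rho})+o(\abs{\dot\eps}),\qquad G(z)=o(\eps).
\]
If $\eps\e^\rho$ is unbounded, the terms $\OO(\e^{-2\rho})$ may be dropped, and
\[
Tz/\eps\to-\zs,\qquad\big(\dot z+\eps(z-\bar z)\big)/\eps\to\zs-\bar z\quad\forall\bar z\in S\times M.
\]
\end{corollary}

\begin{proof}
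Both $F$ and $q=F+\norm{z}^2-\norm{\zs}^2$ are bounded. Hence $W$ and $\norm{\dot z}^2$ are $\OO(\eps^2)$, which is $\OO(\e^{-2\rho})$ if $\eps\e^\rho$ is bounded. In all cases, $\norm{Tz+\eps\zs}^2\le W$ gives $\norm{Tz}=\OO(\eps)$, so that
\begin{equation}\label{gap}
G(z)\le\norm{Tz}\norm{z-\zs}=\OO\big(\eps\norm{z-\zs}\big)=o(\eps).
\end{equation}
If $\eps\e^\rho$ is unbounded, then \eqref{m} with $\eps(t)=\eps(s)/2$ shows that $m(t)\to+\infty$. By \eqref{sandwich}, $\lim F\le\Delta(r)$ for every $r>0$. Thus $F\to0$, whence $q\to0$ and $W/\eps^2\to0$. The two limits follow from the last of these.
\end{proof}

We now determine the order of $W$ for each individual problem.

\begin{theorem}\label{th:exact}
Let $\eps$ satisfy \eqref{C}, and let $\phi$ be a rate function of index $\nu$ with $\beta(\nu+2)<2$. Then the following assertions hold.
\begin{enumerate}[(i)]
\item There is $K>0$, depending only on $\beta$ and $\nu$, such that
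\[
K^{-1}[\Delta]\le[W/\eps^2]\le K[\Delta]\qquad\text{and}\qquad\big[\norm{\dot z}^2/\abs{\dot\eps}\big]\le K[\Delta].
\]
\item If $\beta=0$, then $[W/\eps^2]=[\Delta]$.
\item If $\beta=0$ and $\Delta(r)\sim\phi(r)$ as $r\to0$, then $W(t)\sim\eps^2(t)\Delta(\eps(t))$ as $t\to+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\Lambda>1$ and large $t$, define $s=s(t)\ge t_+$ by $\eps(s)=\Lambda\eps(t)$, and put
\[
k(\Lambda)=\frac{\Lambda^{\nu+2}}{\Lambda^2-1}\limsup_{t\to+\infty}\frac{m(s(t))}{m(t)}.
\]
Let $\beta'>\beta$ and $1<\Lambda'\le\Lambda$, and define $s'\in[s,t[$ by $\eps(s')=\Lambda'\eps(t)$. Using \eqref{m} on $[s',t]$ and \eqref{rho} on $[s,s']$, we obtain for large $t$
\[
\frac{m(s)}{m(t)}\le\frac{\beta'\eps^2(s)\e^{2\rho(s)}}{2(\Lambda'-1)\eps^2(t)\e^{2\rho(s')}}
\le\frac{\beta'\Lambda^2}{2(\Lambda'-1)}\Big(\frac{\Lambda'}{\Lambda}\Big)^{2/\beta'}.
\]
Taking $\Lambda'=2$ and $\beta'(\nu+2)<2$ shows that $k(\Lambda)\le1/2$ for some $\Lambda\geq2$ depending only on $\beta$ and $\nu$. If $\beta=0$, taking $\Lambda'=\Lambda$ and $\beta'\to0$ shows that $k(\Lambda)=0$ for every $\Lambda>1$.

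Suppose $k(\Lambda)<1$. Divide \eqref{sandwich}, with $r=\Lambda^2\eps(t)$, and \eqref{FW} by $\phi(\eps(t))$. Lemma \ref{lm:rec} then gives
\[
[F]\le\frac{\Lambda^{2\nu}}{1-k(\Lambda)}[\Delta],\qquad
[F]\le\frac{\Lambda^{\nu}}{1-k(\Lambda)}[W/\eps^2].
\]
On the other hand, $\liminf\sigma/\eps^2=1-\beta>0$. So \eqref{WF} and the lower bound in \eqref{sandwich} give
\[
[W/\eps^2]\le[F],\qquad(1-\beta)[q]\le[F],\qquad(1-\beta)^{\nu/2}[\Delta]\le[F].
\]
This proves (i). If $\beta=0$, letting $\Lambda\to1$ yields $[W/\eps^2]=[F]=[\Delta]$, which proves (ii).

In case (iii), we have $[F]=1$, and the lower bound in \eqref{sandwich} gives $\liminf F/\phi(\eps)\ge1$. Thus $F\sim\phi(\eps)$. For $0<\theta<1$, inequality \eqref{key} with $r=\theta\eps$ reads
\[
(\sigma/\eps^2-\theta^2)\,q\le(1-\theta^2)\big(F-\Delta(\theta\eps)\big).
\]
Hence $[q]\le1-\theta^\nu$, and letting $\theta\to1$ gives $[q]=0$. We conclude by \eqref{WF}.
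\end{proof}

\begin{remark}
Suppose that the error bound of Lemma \ref{lm:defect}(iii) holds with $\nu\in\,]0,1]$. Unlike \eqref{L}, it allows several saddle points. Under \eqref{C}, Corollary \ref{co:dist} and \eqref{gap} give $\norm{z-\zs}^2=\OO(\eps^\nu)$ and $G(z)=\OO(\eps^{1+\nu/2})$, also for $\eps(t)=1/t$. If $\beta(\nu+2)<2$, then moreover
\[
W=\OO(\eps^{2+\nu}),\qquad G(z)=\OO(\eps^{1+\nu}),\qquad\norm{\dot z}^2=\OO(\abs{\dot\eps}\eps^\nu).
\]
\end{remark}

\subsection{The particular case $\eps(t)=c/t^p$}
Let $c>0$ and $t_0>0$. For $0<p<1$, condition \eqref{C} holds, $\beta=0$, and $\eps\e^\rho$ is unbounded. For $p=1$, we have $\beta=1/c$, and \eqref{C} holds when $c\ge1$. The next result shows that the velocity is controlled by the derivative of the defect.

\begin{theorem}\label{th:vel}
Let $\nu\ge0$, and suppose that $\Delta'(r)\le Kr^{\nu-1}$ for some $K$ and almost all small $r$. Let $\eps(t)=c/t^p$, where either $0<p<1$, or $p=1$ and $c>1+\nu/2$. Then
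\[
\norm{\dot z(t)}^2=\OO(t^{-2-\nu p})\quad\text{as }t\to+\infty.
\]
\end{theorem}

\begin{proof}
Since $\Delta(r)=\OO(r^\nu)$, the case $p=1$ follows from Theorem \ref{th:exact}(i). Let $p<1$. For large $t$, put
\[
r_+=\sqrt{\eps^2+\abs{\dot\eps}},\qquad r_-=\sqrt{\eps^2-2\abs{\dot\eps}},\qquad u=F-\Delta(r_+).
\]
Then $r_\pm\sim\eps$, $r_+-r_-=\OO(1/t)$, and $\dot r_+=\OO(t^{-1-p})$. Inequality \eqref{key} at $r_+$ and at $r_-$ gives
\[
u\le2q,\qquad q\le2u+2\big(\Delta(r_+)-\Delta(r_-)\big)\le2u+\OO(t^{p-1-\nu p}).
\]
For large $t$, we have $\dot m/m=2\eps-(p+1)/t\ge\eps$. So \eqref{Fdot} and the bound on $\Delta'$ yield
\[
\dot u\le-\eps q+\OO(t^{-1-\nu p})\le-\tfrac12\eps u+\OO(t^{-1-\nu p})\quad\text{a.e.}
\]
By Lemma \ref{lm:ode}, $u\le\OO(t^{p-1-\nu p})$. Hence $q=\OO(t^{p-1-\nu p})$, and it remains to multiply by $\abs{\dot\eps}=cp\,t^{-1-p}$.
\end{proof}

\begin{remark}
By Lemma \ref{lm:defect}(ii), the value $\nu=0$ is always admissible, which recovers the rate of \cite{BN}. Under \eqref{L}, the value $\nu=1$ is admissible. For every semialgebraic problem as in Lemma \ref{lm:defect}(iv) and every $p<1$, we obtain $W\sim\ell\eps^{2+\nu}$ and $\norm{\dot z}=\OO(t^{-1-\nu p/2})$ with $\nu>0$. In particular, its trajectories have finite length.
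\end{remark}

We can now answer the question of \cite{BCNR}. Call a bound $\OO(t^{-k})$ \emph{optimal} in a class of problems if $o(t^{-k})$ fails for some solution of some problem in the class. Call a bound $o(t^{-k})$ optimal if, for every positive function $\omega(t)\to0$, the bound $\OO(\omega(t)t^{-k})$ fails in the same sense.

\begin{theorem}\label{th:table}
Let $\eps(t)=c/t^p$ with $0<p<1$. Consider \textup{(a)} all problems \eqref{P}; \textup{(b)} those satisfying \eqref{L}; and \textup{(c)} those satisfying \eqref{L} for which $f$ has a Lipschitz continuous Hessian near $x^\star$. Then $t^p\norm{Tz(t)}\to c\norm{\zs}$, the following estimates hold, and each of them is optimal in its class:
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|ccc}
&\textup{(a)}&\textup{(b)}&\textup{(c)}\\\hline
\norm{\dot z+\eps(z-\zs)}^2&o(t^{-2p})&\OO(t^{-\min\{4p,\,2+p\}})&\OO(t^{-4p})\\
G(z)&o(t^{-p})&\OO(t^{-2p})&\OO(t^{-2p})\\
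\norm{\dot z}^2,\ \norm{Tz-Tz_t}^2&\OO(t^{-2})&\OO(t^{-2-p})&\OO(t^{-2-2p})\\
\norm{z-z_t}^2&\OO(t^{-2+2p})&\OO(t^{-2-p})&\OO(t^{-2-2p})\\
\norm{z-\zs}^2&o(1)&\OO(t^{-2p})&\OO(t^{-2p})
\end{array}
\]
\end{theorem}

The upper bounds in the last row are known from \cite{CPS,BCNR}, and the one on $\norm{\dot z}^2$ in class (a) from \cite{BN}.

\begin{proof}
The limit and the $o$-entries follow from Corollaries \ref{co:dist} and \ref{co:littleo}. The bounds on $\norm{\dot z}^2$ in (a) and (b) are Theorem \ref{th:vel} with $\nu=0$ and $\nu=1$. Under \eqref{L}, we have $\sqrt\alpha\norm{z-\zs}\le\norm{Tz}=\OO(\eps)$, and so $G(z)=\OO(\eps^2)$ by \eqref{gap}.

In class (c), the linear operator $J=T'(\zs)$ is monotone and bounded below. If $J^*h=0$, then $\ip{(J+J^*)h}{h}=0$. Since $J+J^*$ is positive semidefinite, this gives $Jh=(J+J^*)h=0$, and so $h=0$. Thus $J$ is invertible. Put $\eta=J^{-1}\zs$ and $w=\dot z+\dot\eps\eta$. Differentiating \eqref{AHT} gives, for large $t$,
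\[
\dot w+T'(z)w+\eps w=\ddot\eps\eta+\dot\eps\big((T'(z)-J)\eta+\eps\eta-(z-\zs)\big)=\OO(t^{-1-2p}).
\]
As $T'(z)$ is monotone, Young's inequality yields $\frac{\d}{\d t}\norm{w}^2+\eps\norm{w}^2\le\OO(t^{-2-3p})$. By Lemma \ref{lm:ode}, $\norm{w}^2=\OO(t^{-2-2p})$, and the same bound follows for $\norm{\dot z}^2$.

The first row in (b) and (c) now follows from the triangle inequality. The remaining entries follow from \eqref{track}, which reads
\[
\norm{Tz-Tz_t}^2+\eps^2\norm{z-z_t}^2\le\norm{\dot z}^2,
\]
combined with \eqref{L} in (b) and (c).

Optimality is proved in Section \ref{sec5}. Example \ref{ex:flat} treats column (a). Example \ref{ex:quad} treats column (c), and with it the second and last rows of (b), as well as the first row when $p\le2/3$. Proposition \ref{pr:res} treats the third and fourth rows of (b). It also treats the first row when $p>2/3$, since then $\eps\norm{z-\zs}=o(t^{-1-p/2})$.
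\end{proof}

\section{Examples and optimality}\label{sec5}

We begin with the exponent $2+p$. In the following construction, one coordinate drifts across small ripples of $f$. The ripples are spaced so that they force the other coordinate at its natural frequency.

\begin{proposition}\label{pr:res}
Let $\eps(t)=c/t^p$, where either $0<p<1$, or $p=1$ and $c>3/2$. Let $X=Y=\RR^2$, $A=\mathrm{Id}$, and $b=0$. There is a convex function $f$ with Lipschitz continuous gradient such that \eqref{L} holds and every solution of \eqref{AHT} satisfies
\[
\liminf_{t\to+\infty}\,t^{2+p}\min\big\{\norm{\dot z}^2,\ \norm{z-z_t}^2,\ \norm{Tz-Tz_t}^2\big\}>0.
\]
\end{proposition}

\begin{proof}
If $\nabla f$ is Lipschitz continuous, then $Tz=(\nabla f(x)+\lambda,-x)$ is a bijection with Lipschitz continuous inverse. So a saddle point exists and \eqref{L} holds. With $D=\frac{\d}{\d t}+\eps$, the system reads
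\begin{equation}\label{sys}
x=D\lambda,\qquad\nabla f(x)=-(D^2+1)\lambda.
\end{equation}
We prescribe a curve and then construct $f$ so that the curve solves \eqref{sys}.

\emph{Step 1: the curve.} Let $a(t)=t^{-1-p/2}$, and let $\kappa\in\,]0,1/2]$ be a constant to be chosen. Put $\hat\lambda=(1-\eps,\ \kappa a\sin t)$ and $\hat x=D\hat\lambda=(\xi,\eta)$, so that
\[
\xi=\eps-\eps^2-\dot\eps,\qquad\eta=\kappa\big(a\cos t+(Da)\sin t\big).
\]
We have $\xi\sim\eps$, $\dot\xi\sim\dot\eps$, and $\ddot\xi/\dot\xi\to0$. Fix $t_1\ge\max\{t_0,1\}$, independent of $\kappa$, such that on $[t_1,+\infty[$
\begin{equation}\label{t1}
\dot\xi<0,\qquad4a\le\xi\le\frac12,\qquad\abs{Da}<a,\qquad
\frac34\le\frac1{\dot\xi}\frac{\d}{\d t}\big(\eps-D\xi-\xi^2\big)\le\frac54.
\end{equation}
In particular, $\abs\eta<a$. In Steps 1 and 2, all $\OO$-bounds hold on $[t_1,+\infty[$ with constants independent of $\kappa$.

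Fix a smooth function $\theta$ that equals $0$ for $t\le t_1+1$ and $1$ for $t\ge t_1+2$, and set
\[
\varphi=-\theta\cdot\big((D^2+1)\hat\lambda_2+2\xi\eta\big).
\]
Here $(D^2+1)\hat\lambda_2=\kappa\big(2(Da)\cos t+(D^2a)\sin t\big)$. The functions $Da$ and $D^2a$ and their derivatives are $\OO(t^{-p}a)$. Therefore
\begin{equation}\label{sizes}
\eta^{(i)}=\OO(\kappa a),\qquad\varphi^{(i)}=\OO(\kappa t^{-p}a)\qquad(i=0,1,2).
\end{equation}
The exponent in $a$ was chosen so that
\begin{equation}\label{balance}
t^{-p}a^2/\dot\xi^2=\OO(1).
\end{equation}

\emph{Step 2: the function.} We take $f(x)=R(x)+P(x)+U(x_1)$, with three terms defined as follows.

Let $k(0)=k'(0)=0$ and $k''(s)=\min\{\abs s,1\}$, and put $R(x)=k(x_1+x_2)+k(x_1-x_2)$. This is a convex $C^2$ function with bounded Hessian. On the set $\Gamma=\{x:2\abs{x_2}\le x_1\le1/2\}$, it satisfies
\[
R(x)=\tfrac13x_1^3+x_1x_2^2,\qquad\nabla^2R(x)\succeq x_1\mathrm{Id}.
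\]

Let $\chi$ be smooth and supported in $[-2,2]$, with $\chi(s)=s$ on $[-1,1]$. Define
\[
P(\xi(t),y)=\Pi(t,y):=\varphi(t)\,a(t)\,\chi\big(y/a(t)\big)\qquad(t\ge t_1,\ y\in\RR),
\]
and put $P(x)=0$ if $x_1\notin\,]0,\xi(t_1)]$. By \eqref{t1}, $P$ is supported in $\Gamma$, and it is smooth away from the origin. By \eqref{sizes}, $\partial_t^i\partial_y^j\Pi=\OO(\kappa t^{-p}a^{2-j})$ for $i+j\le2$, uniformly in $y$. Since $\partial_1=\dot\xi^{-1}\partial_t$, it follows that $P$ and $\nabla P$ tend to zero at the origin. By \eqref{balance}, it also follows that
\[
\partial_{11}P=\OO(\kappa),\qquad\partial_{12}P=\OO(\kappa t^{-p/2}),\qquad\partial_{22}P=\OO(\kappa t^{-p}).
\]
Hence $P$ is of class $C^1$ with Lipschitz continuous gradient. As $t^{-p}=\OO(\xi)$, there is $K$, independent of $\kappa$, such that
\begin{equation}\label{hess}
\abs{\ip{\nabla^2P(x)h}{h}}\le K\kappa\,(h_1^2+x_1h_2^2)\qquad\forall x\in\Gamma\setminus\{0\},\ h\in\RR^2.
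\end{equation}

Finally, define $U'$ on $]0,\xi(t_1)]$ by
\[
U'(\xi(t))=-1+\eps-D\xi-\xi^2-\eta^2-\dot\varphi\,\eta/\dot\xi.
\]
By \eqref{sizes} and \eqref{balance}, $\dot\xi^{-1}\frac{\d}{\d t}(\eta^2+\dot\varphi\eta/\dot\xi)=\OO(\kappa^2)$. In view of \eqref{t1}, we can fix $\kappa$ so small that $1/2\le U''\le2$ and $K\kappa\le1/2$. Extend $U'$ continuously to $\RR$ with slope $1$ outside $]0,\xi(t_1)]$, and let $U$ be a primitive.

The gradient of $f$ is then Lipschitz continuous. The function $U(x_1)-x_1^2/4$ is convex. The function $x_1^2/4+R+P$ is of class $C^1$, and by \eqref{hess} its Hessian is positive semidefinite away from the origin, so it is convex too. Hence $f$ is convex.

\emph{Step 3: conclusion.} Let $t\ge t_1+2$. Since $\abs\eta<a$, we have $\Pi(t,y)=\varphi(t)y$ near the curve. Thus
\begin{align*}
\partial_1f(\hat x)&=\xi^2+\eta^2+\dot\varphi\eta/\dot\xi+U'(\xi)=-D\xi-\hat\lambda_1=-(D^2+1)\hat\lambda_1,\\
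\partial_2f(\hat x)&=2\xi\eta+\varphi=-(D^2+1)\hat\lambda_2.
\end{align*}
So $\hat z=(\hat x,\hat\lambda)$ solves \eqref{sys} for these $t$. Two components of its velocity are $-\kappa a\sin t+o(a)$ and $\kappa a\cos t+o(a)$. Its speed is therefore at least $(\kappa+o(1))a$.

For any solution $z$, monotonicity gives $\norm{z-\hat z}=\OO(\e^{-\rho})$, which is $o(a)$ by the assumptions on $p$ and $c$. Since $T$ is Lipschitz continuous, the two velocities also differ by $o(a)$. This proves the claim for $\norm{\dot z}$. The other two claims follow from $-\dot z=(Tz-Tz_t)+\eps(z-z_t)$, because $T$ is bi-Lipschitz.
\end{proof}

\begin{example}[Class (c)]\label{ex:quad}
Let $0<p<1$, $X=Y=\RR$, $f(x)=x^2/2-x$, $A=1$, and $b=0$. Then $Tz=(x+\lambda-1,-x)$ and $\zs=(0,1)$. Since $Tz/\eps\to-\zs$, we have $(z-\zs)/\eps\to(1,-1)$. Together with $\dot z=\OO(t^{-1-p})=o(\eps^2)$, this gives
\[
\norm{z-\zs}^2\sim2\eps^2,\qquad G(z)=x^2/2\sim\eps^2/2,\qquad\norm{\dot z+\eps(z-\zs)}^2\sim2\eps^4.
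\]
If $\norm{\dot z}$ were $o(t^{-1-p})$, integration would give $z-\zs=o(\eps)$, which is false. As $T$ is bi-Lipschitz, neither $\norm{z-z_t}$ nor $\norm{Tz-Tz_t}$ is $o(t^{-1-p})$.
\end{example}

\begin{example}[Class (a)]\label{ex:flat}
Let $0<p<1$, $X=Y=\RR$, $A=0$, and $b=0$, and let $\omega(t)\to0$ be positive. For $n\ge1$, put $\ell_n=4^{-n}$ and $I_n=[1-2\ell_n,1-\ell_n]$. Choose $\tau_n\to+\infty$ so fast that, with $c_n=\eps(\tau_n)$,
\[
c_n\le\ell_n,\qquad c_{n+1}\le c_n/2,\qquad\ell_n\tau_n^{1-p}\to+\infty,\qquad\sup_{t\ge\tau_n/2}\omega(t)\le\ell_n^3.
\]
Let $f'$ be the continuous function that equals $-c_n$ on $I_n$, equals $-c_1$ to the left of $I_1$, vanishes on $[1,+\infty[$, and is affine between consecutive intervals $I_n$. It is non-decreasing and $2$-Lipschitz, and $\zs=(1,0)$.

Start at $z(t_0)=0$. Then $\lambda\equiv0$ and $x(t)\to1$. Also $x(t)<1$ for all $t$, because $\dot x<0$ whenever $x=1$. Let $t_n$ be the first time at which $x=1-\ell_n$, and let $s_n$ be the last earlier time at which $x=1-2\ell_n$. Pick $t_n'\in\,]s_n,t_n[$ with $x(t_n')=1-3\ell_n/2$. Then $s_n\to+\infty$, and $\dot x+\eps x=c_n$ on $[s_n,t_n]$. Since $f'(x)/\eps\to-1$, we have $s_n\sim t_n\sim\tau_n$.

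The bound $\abs{\dot x}\le K/t$ gives $t_n'-s_n\ge\ell_ns_n/(2K)$, so that $\rho(t_n')-\rho(s_n)\to+\infty$. Uniformly on $]s_n,t_n[$, we have
\[
\ddot x+\eps\dot x=-\dot\eps x=\eps\cdot(p+o(1))/\tau_n.
\]
Variation of constants, with $\dot x(s_n)=\OO(1/\tau_n)$, yields $\dot x(t_n')\sim\dot x(t_n)\sim p/\tau_n$. At both times, $\dot x/\eps=o(\ell_n)$.

Write $z_t=(x_t,0)$. At $t=t_n'$ with $n$ large, the point $c_n/\eps=x+\dot x/\eps$ lies in $I_n$, and so it equals $x_t$. At these times,
\[
x_t-x\sim\tfrac pc\,t^{p-1},\qquad1-x=\tfrac32\ell_n,\qquad
\abs{\dot x+\eps(x-1)}\sim\tfrac32\eps\ell_n,\qquad G(z)\ge\tfrac12c_n\ell_n.
\]
At $t=t_n$, the identity $\dot x=f'(x_t)-f'(x)+\eps(x_t-x)$ gives $0<x_t-x\le\dot x/\eps=o(\ell_n)$. The slope of $f'$ between $x$ and $x_t$ is then at least $c_n/\ell_n$, and $\eps(t_n)=o(c_n/\ell_n)$. Hence $f'(x_t)-f'(x)\sim p/t_n$. Since $\omega(t_n')\le\ell_n^3$ for large $n$, every entry of column (a) is optimal.
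\end{example}

The last example shows that the restrictions on $\beta$ and the exponent in Theorem \ref{th:vel} cannot be improved.

\begin{example}[Bilinear problems]
Let $f=0$. Then $g=0$, $E=\norm{z-\zs}^2$, and $W=\norm{Tz+\eps\zs}^2$.

First take $X=Y=\RR$ and $A=b=1$, as in \cite[Section 5]{BCNR}. Here $\Delta(r)=r^2/(1+r^2)$, so $[\Delta]=0$ for $\phi(r)=r^\nu$ with $0\le\nu<2$. For $\eps(t)=c/t$, two distinct solutions satisfy $\norm{Tz-T\tilde z}=\norm{z-\tilde z}=Kt^{-c}$ with $K>0$. Hence each of $E$ and $W$ is $o(t^{-2c})$ for at most one solution. Since $\beta=1/c$, for these $\nu$ the estimate of Corollary \ref{co:dist} fails as soon as $\beta\nu\ge2$, and that of Theorem \ref{th:exact}(i) fails as soon as $\beta(\nu+2)\ge2$. For $c=1$, this also shows that the term $\OO(\e^{-2\rho})$ in the bound on $W$ in Corollary \ref{co:littleo} is needed.

Next, for $0<\nu<2$, take $X=Y=L^2(0,1)$, $(Ax)(s)=sx(s)$, and $b(s)=s^{(\nu+1)/2}$. Solving for $\zeta_r$ pointwise gives
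\[
\Delta(r)=\int_0^1\frac{r^2s^{\nu-1}}{r^2+s^2}\d s\sim\ell r^\nu\quad\text{with }\ell>0,\qquad\Delta'(r)\le2\Delta(r)/r.
\]
The scalar problem above has the same two properties with $\nu=2$. Let $\eps$ be as in Theorem \ref{th:vel}. By Corollary \ref{co:dist}, $\norm{z-\zs}^2$ is not $o(t^{-\nu p})$. By integration, $\norm{\dot z}^2$ is not $o(t^{-2-\nu p})$. So Theorem \ref{th:vel} is optimal for every $\nu\in\,]0,2]$.
\end{example}

\section*{Appendix}
\renewcommand{\thetheorem}{A.\arabic{theorem}}\setcounter{theorem}{0}

The following two elementary facts were used above.

\begin{lemma}\label{lm:rec}
Let $u\ge0$ be continuous on $[t_1,+\infty[$, and let $s(t)\le t$ with $s(t)\to+\infty$. Suppose that $u(t)\le a(t)+k(t)u(s(t))$ for large $t$, where $a,k\ge0$ and $\bar k:=\limsup k<1$. Then $\limsup u\le(1-\bar k)^{-1}\limsup a$.
\end{lemma}

\begin{proof}
We may assume $\limsup a<+\infty$. Choose $t_2$ beyond which the hypothesis holds with $s(t)\ge t_1$, $a\le a'$, and $k\le k'<1$, for constants $a'$ and $k'$. Then $U(t)=\max_{[t_1,t]}u$ satisfies $U(t)\le\max\{U(t_2),\,a'+k'U(t)\}$, so $u$ is bounded. Now take upper limits in the hypothesis.
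\end{proof}

\begin{lemma}\label{lm:ode}
Let $0<p<1$, $a,K>0$, and $k\in\RR$. Suppose that a locally absolutely continuous function $u$ satisfies $\dot u+at^{-p}u\le Kt^{-k}$ for almost all large $t$. Then $u(t)\le K't^{p-k}$ for some $K'$ and all large $t$.
\end{lemma}

\begin{proof}
The function $w=t^{p-k}$ satisfies $\dot w+at^{-p}w\ge at^{-k}/2$ beyond some large $t_1$. Choose $K'\ge2K/a$ with $u(t_1)\le K'w(t_1)$, and apply Gronwall's lemma to $u-K'w$.
\end{proof}

\end{document}
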